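# SHARP ERROR BARRIERS AND GRADED MESHES FOR THE OBSTACLE PROBLEM AND ITS OPTIMAL CONTROL WITH ROUGH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacle problem and its distributed optimal control are studied on convex polygons and polyhedra. The load and the Hessian of the obstacle belong to $W^{s,q}$, where $2\le q<\infty$ and $0\le s<2/q$. On quasi-uniform meshes, the worst-case $L^2$-error of linear finite elements for the obstacle problem has the exact order $h^{2+s-2/q}$ in three dimensions, with an additional factor $|\log h|^{-1/q}$ in two. Under a quadratic growth condition, the worst-case error of the optimal control is the square root of this quantity. Neither order can be improved by any deterministic method that uses a comparable number of prescribed linear functionals of the load. Thus, for square integrable loads in three dimensions, the Nitsche trick gains nothing and the worst-case order for the control is $1/2$. Meshes with $N$ cells that are graded according to the data overcome this barrier. For $L^2$-loads and $H^2$-obstacles they yield the error $O(N^{-2/d+\varepsilon})$ for the obstacle problem and, under quadratic growth, $O(N^{-1/d+\varepsilon})$ for the control. No discrete maximum principle and no condition on the contact set are needed.

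## 1 Introduction

This paper deals with the optimal control problem

$$\min_{u\in L^2(\Omega)}\ j(u):=\frac12\|S(f+u)-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Omega)}.\tag{P}$$

Here $f$ is a given load, and $y=S(f)$ denotes the solution of the obstacle problem

$$y\in K,\qquad\int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega f(v-y)\,dx\quad\forall\,v\in K,\tag{1.1}$$

with $K=\{v\in H_0^1(\Omega):v\ge\psi\}$. The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron.

Meyer and Thoma [2013] proved that, under quadratic growth, an $L^2$-error of order $\alpha\le2$ for (1.1) leads to order $\alpha/2$ for the control. For the Poisson equation, the Nitsche trick gives $\alpha=2$ for every square integrable load. As no counterpart for (1.1) was available, they used maximum norm estimates instead. For $f=0$ and $\psi\in W^{2,\infty}(\Omega)$, they obtained control orders arbitrarily close to $1$ in two dimensions and to $3/4$ in three. Their proof needs a discrete maximum principle and a condition on the angles of $\Omega$ or on the boundary values of $\psi$. Antil et al. [2023] followed a similar route for a discontinuous Galerkin method.

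The search for a Nitsche trick for (1.1) goes back to Natterer [1976] and Mosco [1977]. The maximum norm estimates of Nitsche [1977] and Christof [2017] rely on discrete maximum principles. Hafemeyer et al. [2020] reached almost second order in $L^2$ for a penalized scheme, assuming $f\in L^\infty(\Omega)$, $\psi\in W^{2,\infty}(\Omega)$ and $\psi<0$ on the boundary. Barrenechea and Chaumont-Frelet [2026] proved an Aubin–Nitsche lemma in one dimension for a constrained scheme whose exact solution satisfies a linear equation. Closest to our subject are the one-dimensional examples of Christof and Meyer [2018], in which $H^2$-regularity does not give second order. This leaves three questions. What is the true order in two and three dimensions? Is the square root in the control error necessary? Can another discretization do better?

To state the answers, let

$$2\le q<\infty,\qquad0\le s<2/q,\tag{1.2}$$

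and define

$$E(t):=t^{2+s-d/q}\,\kappa(t)^{1/q},\qquad\kappa(t):=\begin{cases}1/\log(2+1/t),&d=2,\\ t,&d=3.\end{cases}\tag{1.3}$$

Up to constants, $\kappa(t)$ is the capacity of a small ball of radius $t$. We prove the following, where all upper bounds for the control assume quadratic growth.

1. For $f\in W^{s,q}(\Omega)$ and $\psi\in W^{2+s,q}(\Omega)$, the $L^2$-errors on quasi-uniform meshes are $O(E(h))$ for (1.1) and $O(E(h)^{1/2})$ for the control (Theorems 6.2 and 6.5).
2. Every deterministic method based on $N$ prescribed linear functionals of $f$ has worst-case errors of at least $cE(N^{-1/d})$ and $cE(N^{-1/d})^{1/2}$, respectively (Theorem 7.1). This covers all Galerkin spaces chosen independently of $f$.
3. For $f\in L^2(\Omega)$ and $\psi\in H^2(\Omega)$, meshes graded by local norms of the data restore the Nitsche order up to an arbitrarily small loss (Theorems 6.3 and 6.5).

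For square integrable loads and $N$ unknowns, the worst-case $L^2$-errors are therefore as follows.

| | Best discretization fixed in advance (exact order) | Graded mesh (upper bound) |
|---|---|---|
| (1.1), $d=2$ | $N^{-1/2}(\log N)^{-1/2}$ | $N^{-1+\varepsilon}$ |
| (1.1), $d=3$ | $N^{-1/3}$ | $N^{-2/3+\varepsilon}$ |
| Control, $d=2$ | $N^{-1/4}(\log N)^{-1/4}$ | $N^{-1/2+\varepsilon}$ |
| Control, $d=3$ | $N^{-1/6}$ | $N^{-1/3+\varepsilon}$ |

The lower bounds concern the worst case over a ball of loads, and the unfavorable load depends on the method and on $N$.

Several tools come from elsewhere. Estimating the two signs of the error by separate dual problems is in the spirit of Mosco [1977] and Christof and Haubner [2020]. The averaging operator is that of Chen and Nochetto [2000]. Section 4 adapts Campanato's comparison method, which was applied to linear finite element problems by Dolzmann [1999]. The examples of Section 7 use the critical capacity scaling of Cioranescu and Murat [1982] and the standard principle of indistinguishable inputs, see Traub et al. [1988]. Equidistribution of local norms goes back to Birman and Solomyak [1967].

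Sections 2 and 3 describe the setting and the discretization. Section 4 bounds second differences of the discrete solution, and Section 5 combines this bound with a duality argument. The convergence rates are derived in Section 6 and the lower bounds in Section 7. Two auxiliary results are proved in the appendices.

## 2 Preliminaries

**2.1. Notation and assumptions.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $a(y,v):=(\nabla y,\nabla v)$. The notation $A\lesssim B$ means $A\le CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $\Omega$, $s$, $q$, $\nu$ and the mesh constant $C_{\mathcal T}$ of Section 3. With $\Omega_r(x):=\Omega\cap B_r(x)$, we use the averages

$$[v]_r(x):=r^{-d/2}\|v\|_{L^2(\Omega_r(x))},\qquad\langle v\rangle_r(x):=r^{-d}\|v\|_{L^1(\Omega_r(x))}.$$

**Assumption 2.1.** *The following hold throughout.*

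- *(i) $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron with boundary $\Gamma$.*
- *(ii) $f,y_d\in L^2(\Omega)$ and $\nu>0$.*
- *(iii) $\psi\in H^2(\Omega)$ and $\psi\le0$ on $\Gamma$.*

The exponents $s,q$ always satisfy (1.2). We abbreviate

$$F:=|f|+|D^2\psi|,\qquad\mathcal N:=\|f\|+\|\psi\|_{H^2(\Omega)}.$$

For $x\in\bar\Omega$ and $r\lesssim1$, the set $\Omega_r(x)$ is convex and contains a ball of radius $cr$. Hence the scaled Poincaré inequalities hold on it uniformly.

Let $\Sigma$ be the set of corners of $\Omega$ if $d=2$, and the union of its edges if $d=3$. Put $\varrho(x):=c_0\operatorname{dist}(x,\Sigma)$, where $c_0\in(0,1]$ is so small that $\varrho\le1$ and $B_{\varrho(x)}(x)$ meets at most one facet of $\Omega$. For $v\in H^1_0(\Omega)$, let $\tilde v$ be its extension to this ball by odd reflection across that facet, if there is one. Reflection preserves $H^2$-regularity. For $r\le\varrho(x)$, the mirror image of $B_r(x)\setminus\bar\Omega$ lies in $\Omega_r(x)$.

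We use the fundamental solutions $G_R(x):=\frac1{2\pi}\log(R/|x|)$ for $d=2$ and $G_R(x):=1/(4\pi|x|)$ for $d=3$. Moreover, for $0<t\le1$ and $\operatorname{dist}(x,\Omega)\le1$, there is a smooth function $U_{x,t}$ with

$$U_{x,t}\ge0\ \text{ and }\ \Delta U_{x,t}\le0\ \text{ in }\bar\Omega,\qquad U_{x,t}\ge1\ \text{ in }\Omega_t(x),\qquad\|U_{x,t}\|\lesssim\kappa(t).\tag{2.1}$$

Indeed, with $C$ large one may take $C\kappa(t)\log\big(C/(t^2+|\cdot-x|^2)\big)$ if $d=2$, and $Ct\,(t^2+|\cdot-x|^2)^{-1/2}$ if $d=3$.

**2.2. Known results.** For the next lemma, see Kinderlehrer and Stampacchia [1980, Chapters II and IV] and Christof and Wachsmuth [2019, Theorem 2.2].

**Lemma 2.2.** *The operator $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous. The function $y=S(f)$ satisfies $\|y\|_{H^2(\Omega)}\lesssim\mathcal N$ and*

$$-\Delta y=f+\xi,\qquad0\le\xi\le|f+\Delta\psi|,\qquad\xi\,(y-\psi)=0.\tag{2.2}$$

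*It is the least supersolution: if $w\in H^1(\Omega)$, $w\ge\psi$, $w|_\Gamma\ge0$ and $-\Delta w\ge f$, then $w\ge y$.*

## 3 Discretization

We treat quasi-uniform and graded meshes together. Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$, and let $h_T:=\operatorname{diam}T$.

**Assumption 3.1.** *Every $T\in\mathcal T$ contains a ball of diameter $h_T/C_{\mathcal T}$. There is a function $\mathfrak h:\bar\Omega\to(0,1/30]$, with Lipschitz constant at most $\lambda\in[0,1/800]$, such that*

$$h_T\le\mathfrak h(x)\le C_{\mathcal T}\,h_T\qquad\text{for all }T\in\mathcal T,\ x\in\bar T.$$

We set $h:=\max\mathfrak h$ and $h_*:=\min\mathfrak h$. The mesh is *quasi-uniform* if $\mathfrak h\equiv h$ and $\lambda=0$. In Sections 3–5, no constant depends on $\lambda$.

Let $V_h$ be the space of continuous piecewise linear functions and $V_h^0:=V_h\cap H_0^1(\Omega)$. We denote the nodes by $x_i$, the nodal basis by $\varphi_i$, the patches by $\omega_i:=\operatorname{supp}\varphi_i$, and the Lagrange interpolation operator by $I_h$. Replacing $K$ in (1.1) by $K_h:=\{v_h\in V_h^0:v_h\ge I_h\psi\}$ defines $y_h=S_h(f)$. At every interior node,

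$$a(y_h,\varphi_i)=(f,\varphi_i)+\xi_i,\qquad\xi_i\ge0,\qquad\xi_i\,(y_h-\psi)(x_i)=0.\tag{3.1}$$

The operator $S_h:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Lipschitz continuous, uniformly in the mesh. By Falk [1974] and Brezzi et al. [1977],

$$\|\nabla(y-y_h)\|\lesssim h\,\mathcal N.\tag{3.2}$$

Consequently, the function

$$Q:=F+|D^2y|+h^{-1}|\nabla(y-y_h)|$$

satisfies $\|Q\|\lesssim\mathcal N$. The discrete control problem is

$$\min_{u\in L^2(\Omega)}\ j_h(u):=\frac12\|S_h(f+u)-y_d\|^2+\frac\nu2\|u\|^2.\tag{P$_h$}$$

For every interior node we fix a ball $\mathsf B_i\subset\omega_i$ with center $x_i$ and radius $c\,\mathfrak h(x_i)$. Let $\pi_iv$ be the mean of $v$ over $\mathsf B_i$, and put $\Pi v:=\sum_i(\pi_iv)\varphi_i\in V_h^0$. Second differences vanish on affine functions. Therefore, for $v_h\in V_h$, $b\in\mathbb R^d$ and $x_i+x'\in\mathsf B_i$,

$$|v_h(x_i+x')+v_h(x_i-x')-2v_h(x_i)|\lesssim\mathfrak h(x_i)^{1-d/2}\|\nabla v_h-b\|_{L^2(\omega_i)}.\tag{3.3}$$

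Averaging over $x'$ gives the same bound for $|\pi_iv_h-v_h(x_i)|$.

## 4 Regularity of the discrete solution

For $x\in\Omega$ and $r\le\varrho(x)$, we measure the second derivatives of $y_h$ at scale $r$ by

$$\Theta(x,r):=r^{-1-d/2}\min_{b\in\mathbb R^d}\|\nabla\tilde y_h-b\|_{L^2(B_r(x))}.$$

The next lemma rests on the fact that the continuous harmonic replacement of $y_h-I_h\psi$ is nonnegative. Its nodal values therefore give an admissible test function on any mesh.

**Lemma 4.1.** *Let $200\,\mathfrak h(x)\le r\le\varrho(x)/4$ and $\epsilon:=(\mathfrak h(x)/r+4\lambda)^{1/4}$. Then*

$$\Theta(x,r/2)\le\Theta(x,r)+C\epsilon\,\Theta(x,4r)+C[F]_{4r}(x).$$

*Proof.* We omit the center $x$ from the notation. Let $b$ attain the minimum in $\Theta(x,4r)$, and set

$$\Phi:=\|\nabla\tilde y_h-b\|_{L^2(B_{4r})},\qquad\mathcal D:=r\|F\|_{L^2(\Omega_{4r})}.$$

On $\Omega_{4r}$ we have $\mathfrak h\le\bar h:=\epsilon^4r\le r/100$. The number $\tau:=\epsilon^2r$ satisfies $10\bar h\le\tau\le r/10$. By averaging over the radius, we find $R\in[r,2r]$ with

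$$\|\nabla y_h-b\|_{L^2(\Omega_{R+2\tau}\setminus\Omega_{R-2\tau})}\le2\epsilon\,\Phi.\tag{4.1}$$

Put $D:=\Omega_R$ and $D':=\Omega_{R-\tau}$.

*Step (1): Harmonic replacement.* For $v_h\in V_h$, let $\mathcal Rv_h\in H_0^1(D)$ be such that $v_h+\mathcal Rv_h$ is harmonic in $D$, and extend it by zero. Then $\|\nabla\mathcal Rv_h\|\le\|\nabla v_h-b'\|_{L^2(D)}$ for every $b'\in\mathbb R^d$. Let $\mathbb J$ index the interior nodes with $\omega_i\subset\bar D$, and set

$$\mathcal R_hv_h:=\sum_{i\in\mathbb J}(\mathcal Rv_h)(x_i)\,\varphi_i\ \in V_h^0\cap H_0^1(D).$$

For a cell $T$, choose $x_T\in T$ and let $T^*$ be the ball of radius $3\mathfrak h(x_T)$ about $x_T$. These balls have bounded overlap. We claim that

$$\|\nabla\mathcal R_hv_h\|_{L^2(T)}\lesssim\|\nabla\mathcal Rv_h\|_{L^2(T^*)}+\|\nabla v_h-b'\|_{L^2(T^*\cap\Omega)}.\tag{4.2}$$

For $i\in\mathbb J$, the mean value property gives

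$$(\mathcal Rv_h)(x_i)=\pi_i\mathcal Rv_h+\big(\pi_iv_h-v_h(x_i)\big).$$

The second term is controlled by (3.3). If all vertices of $T$ belong to $\mathbb J$, the first term is handled by subtracting the mean of $\mathcal Rv_h$ over $T^*$ and using the Poincaré inequality. Otherwise, some point outside $D$ lies within distance $2.1\,\mathfrak h(x_T)$ of $x_T$. As $D$ is convex, $\mathcal Rv_h$ then vanishes on a fixed fraction of $T^*$, and the Poincaré inequality applies without subtraction. This proves (4.2).

*Step (2): Testing the inequality.* Put $\theta:=\mathcal Ry_h$, $\theta_h:=\mathcal R_hy_h$ and $\chi_h:=\mathcal R_hI_h\psi$. Estimate (4.2), interpolation and the Poincaré inequality show that $\|\nabla\chi_h\|\lesssim\mathcal D$. Since $y_h-I_h\psi\ge0$ in $\bar\Omega$, its harmonic replacement is nonnegative. Hence $y_h+\theta_h-\chi_h\in K_h$, and

$$a(y_h,\theta_h-\chi_h)\ge(f,\theta_h-\chi_h).$$

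Together with $a(y_h,\chi_h)=-a(\theta,\chi_h)$, this yields

$$-a(y_h,\theta_h)\lesssim\mathcal D\big(\|\nabla\theta\|+\|\nabla\theta_h\|+\mathcal D\big).\tag{4.3}$$

*Step (3): Size of the correction.* The odd extension $H$ of $y_h+\theta$ is harmonic in $B_R$, and $\|\nabla H-b\|_{L^2(B_R)}\lesssim\Phi$. Caccioppoli's inequality gives $\|D^2H\|_{L^2(B_{R-\tau/2})}\lesssim\Phi/\tau$. On cells meeting $D'$ we have $\theta-\theta_h=H-I_hH$. On cells meeting $D\setminus D'$ we use (4.2) and (4.1). Since $\bar h/\tau=\epsilon^2$, we obtain

$$\|\nabla(\theta-\theta_h)\|_{L^2(D')}\lesssim\epsilon^2\Phi,\qquad\|\nabla(\theta-\theta_h)\|_{L^2(D\setminus D')}\lesssim\|\nabla\theta\|+\epsilon\Phi.$$

In particular, $\|\nabla\theta_h\|\lesssim\|\nabla\theta\|+\epsilon\Phi$. Now (4.1) and (4.3) imply

$$\begin{aligned}\|\nabla\theta\|^2&=-\int_D(\nabla y_h-b)\cdot\nabla(\theta-\theta_h)\,dx-a(y_h,\theta_h)\\&\lesssim\epsilon^2\Phi^2+\epsilon\Phi\big(\|\nabla\theta\|+\epsilon\Phi\big)+\mathcal D\big(\|\nabla\theta\|+\epsilon\Phi+\mathcal D\big).\end{aligned}$$

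By Young's inequality,

$$\|\nabla(\tilde y_h-H)\|_{L^2(B_r)}\lesssim\epsilon\Phi+\mathcal D.\tag{4.4}$$

If $\tilde y_h$ is replaced by $H$ in the definition of $\Theta$, the result is nondecreasing in the radius. This follows by expanding $\nabla H$ into homogeneous harmonic polynomials. The assertion follows from (4.4) and the triangle inequality at the radii $r/2$ and $r$. □

For all $x\in\Omega$ we define

$$\eta(x):=[F]_{3\mathfrak h(x)}(x)+\mathfrak h(x)^{-1}\min_{b\in\mathbb R^d}[\nabla y_h-b]_{3\mathfrak h(x)}(x).$$

We also introduce the subadditive operators

$$\mathcal Pv(x):=\int_{\mathfrak h(x)}^1[v]_t(x)\,\frac{dt}t,\qquad\mathcal Qv(x):=\int_{\mathfrak h(x)}^1\langle v\rangle_t(x)\,\frac{dt}t.$$

**Proposition 4.2.** *There is a constant $C_0$ such that, with $\Lambda:=h_*^{-C_0\lambda^{1/4}}$,*

$$\eta(x)\lesssim\Lambda\big(\mathcal PF(x)+[Q]_R(x)\big)\qquad\text{whenever }3h\le R\le\min\{\varrho(x),1/2\}.$$

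*Proof.* Let $r_k:=2^{-k}R$ and $M_k:=\max_{i\le k}\Theta(x,r_i)$. The Poincaré inequality for $\nabla\tilde y$ and $R\ge h$ give $M_2\lesssim\Theta(x,R)\lesssim[Q]_R(x)$. As long as $k\ge2$ and $r_k\ge200\,\mathfrak h(x)$, Lemma 4.1 gives

$$M_{k+1}\le(1+C\epsilon_k)M_k+C[F]_{4r_k}(x),\qquad\sum_k\epsilon_k\lesssim1+\lambda^{1/4}|\log h_*|.$$

The product of the factors $1+C\epsilon_k$ is thus at most $C\Lambda$. The terms involving $F$ add up to at most $C\,\mathcal PF(x)$, because $[F]_r\lesssim\int_r^{2r}[F]_t\,dt/t$. Passing from the last radius to $3\mathfrak h(x)$ costs a constant factor. If no step is possible, then $R\approx\mathfrak h(x)$ and we pass directly from $R$. □

Note that $\Lambda=1$ on quasi-uniform meshes.

## 5 A duality argument

Let $g\ge0$ with $\|g\|\le1$, let $\mathcal A\subset\Omega$ be measurable, and let $n>0$. We consider the penalized dual problem

$$z\in H_0^1(\Omega),\qquad-\Delta z+\mu=g,\qquad\mu:=n\,1_{\mathcal A}\,z.\tag{5.1}$$

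Its solution belongs to $H^2(\Omega)$. It satisfies $n\|z\|^2_{L^2(\mathcal A)}\lesssim1$ and $0\le z\le z_0$, where $z_0\in H_0^1(\Omega)$ solves $-\Delta z_0=g$. We put

$$m:=g+\mu\ge|\Delta z|,\qquad Z:=g+\varrho^{-2}z_0.$$

Lemma A.1 shows that $\|Z\|\lesssim1$. All constants below are independent of $g$, $\mathcal A$ and $n$.

Although $m$ is not uniformly bounded in $L^2(\Omega)$, it cannot concentrate on balls of small capacity. To express this, let

$$\mathcal M:=\Big\{v\in L^2(\Omega):\ v\ge0,\ \int_{\Omega_t(x)}v\le\kappa(t)\ \text{ for all }x\in\mathbb R^d,\ t>0\Big\}.$$

**Lemma 5.1.** *For every nonnegative $\chi\in C^2(\bar\Omega)$,*

$$(\mu,\chi)\le(g,\chi)-(\nabla z,\nabla\chi)=(g,\chi)+(z,\Delta\chi).\tag{5.2}$$

*Moreover, $m\in C\mathcal M$.*

*Proof.* Test (5.1) with $\chi\min\{z/\epsilon,1\}$, drop the nonnegative term containing $|\nabla z|^2$, and let $\epsilon\to0$. This gives (5.2), since $\mu$ and $\nabla z$ vanish almost everywhere on $\{z=0\}$. For the last assertion, insert $\chi=U_{x,t}$ from (2.1) if $t\le1$, and $\chi=1$ otherwise. □

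The dual counterpart of $\eta$ is

$$\zeta(x):=\langle\mu\rangle_{3\mathfrak h}(x)+\min_{\ell\text{ affine}}\Big(\mathfrak h^{-2}[z-\ell]_{3\mathfrak h}(x)+\mathfrak h^{-1}\langle\nabla(z-\ell)\rangle_{3\mathfrak h}(x)\Big),\qquad\mathfrak h=\mathfrak h(x).$$

**Lemma 5.2.** *We have*

$$\|y-y_h\|\lesssim\sup_{g,\mathcal A,n}\int_\Omega\mathfrak h^2\eta\,\zeta\,dx.$$

*Proof.* Let $e:=y-y_h$ and $v:=z-\Pi z$. From (2.2), (3.1) and (5.1) we obtain

$$(g,e)=\big((f,v)-a(y_h,v)\big)+(\xi,z)-\sum_i\xi_i\,\pi_iz+(\mu,e).\tag{5.3}$$

*Step (1): The residual.* Let $x\in T$. All cells touching $T$ lie in $\Omega_{3\mathfrak h(x)}(x)$. For affine $\ell$,

$$v=(z-\ell)-\sum_{x_i\in\Omega}\pi_i(z-\ell)\,\varphi_i+\sum_{x_i\in\Gamma}\ell(x_i)\,\varphi_i.$$

At a boundary vertex of $T$, the value $|\ell(x_i)|$ is bounded by a constant times the mean of $|\ell|=|z-\ell|$ over a boundary face containing $x_i$. The $W^{1,1}$ trace inequality controls this mean. Hence

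$$\|v\|_{L^2(T)}\lesssim h_T^{2+d/2}\zeta(x),\qquad\|\nabla v\|_{L^1(T)}\lesssim h_T^{1+d}\zeta(x).$$

Let $b_i$ be the mean of $\nabla y_h$ over $\omega_i$. Since $\varphi_iv\in H_0^1(\Omega)$, summation over all nodes gives

$$a(y_h,v)=\sum_i\big(\nabla y_h-b_i,\nabla(\varphi_iv)\big).$$

If $x_i$ is a vertex of $T$, then $|\nabla y_h-b_i|\lesssim h_T\,\eta(x)$ on $T$. As $x\in T$ was arbitrary,

$$|(f,v)-a(y_h,v)|\lesssim\int_\Omega\mathfrak h^2\eta\,\zeta\,dx.$$

*Step (2): The positive part.* If $e^+\ne0$, take $g=e^+/\|e^+\|$ and $\mathcal A=\{y=\psi\}$. The sum in (5.3) is nonnegative, and $(\xi,z)\to0$ as $n\to\infty$. On $\mathcal A\cap T$ we have

$$e\le\psi-I_h\psi\lesssim h_T^2\inf_T\eta.$$

Since $\int_T\mu\lesssim\int_T\zeta$, it follows that $(\mu,e)\lesssim\int_\Omega\mathfrak h^2\eta\,\zeta$. This bounds $\|e^+\|$.

*Step (3): The negative part.* If $e^-:=\max\{-e,0\}\ne0$, take $g=e^-/\|e^-\|$ and let $\mathcal A$ be the union of the balls $\mathsf B_i$ with $\xi_i>0$. Now $(\xi,z)\ge0$, and the sum in (5.3) tends to zero as $n\to\infty$. The function $y_h-I_h\psi$ is nonnegative and vanishes at the centers of these balls. On each of them it is thus bounded by its second difference. By (3.3),

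$$-e\le(y_h-I_h\psi)+(I_h\psi-\psi)\lesssim h_T^2\inf_T\eta\qquad\text{on }\mathcal A\cap T.$$

Multiplying (5.3) by $-1$, we conclude as in Step (2). □

**Lemma 5.3.** *If $6\mathfrak h(x)\le R\le\varrho(x)$, then*

$$\zeta(x)\lesssim\int_{\mathfrak h(x)}^R\langle m\rangle_t(x)\,\frac{dt}t+\langle m\rangle_R(x)+R^{-2}\langle z\rangle_R(x).$$

*Proof.* Put $r:=3\mathfrak h(x)$. In $B_R(x)$ write $\tilde z=z_1+z_2+z_3$. Here $z_1$ and $z_2$ are the convolutions of $G_R$ with the restrictions of $-\Delta\tilde z$ to $B_{2r}(x)$ and $B_R(x)\setminus B_{2r}(x)$, respectively, and $z_3$ is harmonic.

After subtracting a constant from $z_1$, we may replace its kernel by $G_r$. We have $\|G_r\|_{L^2(B_{3r})}\lesssim r^{2-d/2}$ and $\|\nabla G_r\|_{L^1(B_{3r})}\lesssim r$. Thus $z_1$ contributes at most $C\langle m\rangle_{2r}(x)$ to $\zeta(x)$, and so does the term $\langle\mu\rangle_r(x)$.

By Taylor's theorem, $z_2$ and $z_3$ contribute at most a constant times the suprema of their Hessians over $B_r(x)$. There,

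$$|D^2z_2|+\langle m\rangle_{2r}(x)\lesssim\int_{\Omega_R(x)}\frac{m(x')\,dx'}{(r+|x-x'|)^d}\lesssim\int_r^R\langle m\rangle_t(x)\,\frac{dt}t+\langle m\rangle_R(x).$$

Finally, $\|G_R\|_{L^1(B_{2R})}\lesssim R^2$ implies

$$|D^2z_3|\lesssim R^{-d-2}\|z_3\|_{L^1(B_R(x))}\lesssim R^{-2}\langle z\rangle_R(x)+\langle m\rangle_R(x).\qquad\square$$

The following estimate takes the place of the Nitsche trick.

**Proposition 5.4.** *Under Assumptions 2.1 and 3.1,*

$$\|S(f)-S_h(f)\|\lesssim\Lambda\Big(\sup_{m\in\mathcal M}\int_\Omega\mathfrak h^2\,\mathcal PF\,\mathcal Qm\,dx+h^2|\log h_*|\,\mathcal N\Big).$$

*Proof.* We estimate the integral in Lemma 5.2. The function $R(x):=\max\{\varrho(x)/10,3h\}$ has Lipschitz constant at most $1/10$. Choose a maximal family of points $a_k\in\Omega$ such that the balls $B_{R_k/3}(a_k)$, with $R_k:=R(a_k)$, are disjoint. Then the sets $\Omega^k:=\Omega_{R_k}(a_k)$ cover $\Omega$, and the balls $B_{5R_k}(a_k)$ have bounded overlap. With $Q_k:=[Q]_{5R_k}(a_k)$ and $Z_k:=[Z]_{5R_k}(a_k)$, it follows that

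$$\sum_kR_k^dQ_k^2\lesssim\mathcal N^2,\qquad\sum_kR_k^dZ_k^2\lesssim1.\tag{5.4}$$

On $\Omega_{5R_k}(a_k)$ we have $\varrho\le15R_k$, hence $R_k^{-2}z\lesssim Z$. Inequality (5.2) with a cutoff function and Caccioppoli's inequality for (5.1) give

$$\langle m\rangle_{4R_k}(a_k)+R_k^{-1}[\nabla z]_{4R_k}(a_k)\lesssim Z_k.\tag{5.5}$$

*1st case, $R_k=3h$.* The Poincaré inequality and the first form of (5.2) yield the pointwise bounds

$$\mathfrak h\,\eta\lesssim h\,[Q]_{3\mathfrak h},\qquad\mathfrak h\,\zeta\lesssim[\nabla z]_{4\mathfrak h}+h\,[g]_{4\mathfrak h}.$$

On each of these balls, $\mathfrak h$ varies by a bounded factor only. The Cauchy–Schwarz inequality, Fubini's theorem and (5.5) therefore give

$$\int_{\Omega^k}\mathfrak h^2\eta\,\zeta\lesssim h^2R_k^dQ_kZ_k.$$

*2nd case, $R_k>3h$.* Now $\varrho\ge9R_k$ on $\Omega^k$. We apply Proposition 4.2 with $R=R_k$ and Lemma 5.3 with $R=2R_k$. On $\Omega^k$, this gives

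$$\eta\lesssim\Lambda(\mathcal PF+Q_k),\qquad\zeta\lesssim\int_{\mathfrak h}^{2R_k}\langle m\rangle_t\,\frac{dt}t+Z_k.$$

For $t\le2R_k$, Fubini's theorem and (5.5) show that $\int_{\Omega^k}\langle m\rangle_t\lesssim R_k^dZ_k$. Consequently,

$$\int_{\Omega^k}\mathfrak h^2\eta\,\zeta\lesssim\Lambda\Big(\int_{\Omega^k}\mathfrak h^2\,\mathcal PF\,\mathcal Qm+h^2R_k^{d/2}Z_k\|\mathcal PF\|_{L^2(\Omega^k)}+h^2|\log h_*|\,R_k^dQ_kZ_k\Big).$$

It remains to sum over $k$ and to use (5.4), Lemma 5.1 and $\|\mathcal PF\|\lesssim|\log h_*|\,\|F\|$. □

## 6 Convergence analysis

**6.1. Quasi-uniform meshes.** The function $E$ enters through the following lemma.

**Lemma 6.1.** *Let Assumption 3.1 hold. For $v\in W^{s,q}(\Omega)$ and $m\in\mathcal M$,*

$$\int_\Omega\mathcal Pv\,\mathcal Qm\,dx\lesssim h_*^{-2}E(h_*)\,\|v\|_{W^{s,q}(\Omega)}.$$

*Proof.* Extend $v$ to $W^{s,q}(\mathbb R^d)$ and normalize its norm to one. Set

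$$o_r(x):=r^{-d/2}\min_{c\in\mathbb R}\|v-c\|_{L^2(B_r(x))}.$$

Choosing $c=v(x)$ and using $q\ge2$ and $\|v(\cdot+b)-v\|_{L^q}\lesssim|b|^s$, we find $\|o_r\|_{L^q(\mathbb R^d)}\lesssim r^s$. Telescoping over means on concentric balls gives

$$[v]_t\lesssim1+\int_t^4o_r\,\frac{dr}r\qquad\text{for }t\le1.\tag{6.1}$$

The function $\langle m\rangle_t$ is bounded in $L^1(\mathbb R^d)$ and does not exceed $t^{-d}\kappa(t)$. With $q'=q/(q-1)$, this implies

$$\|\langle m\rangle_t\|_{L^{q'}(\mathbb R^d)}\lesssim\big(t^{-d}\kappa(t)\big)^{1/q}.$$

Furthermore, $o_r(x)\lesssim o_{2r}(x')$ for $|x-x'|\le r$. If $t'\le r$, Fubini's theorem thus yields

$$\int_{\mathbb R^d}o_r\,\langle m\rangle_{t'}\lesssim\int_\Omega o_{2r}\,m\lesssim\int_{\mathbb R^d}o_{4r}\,\langle m\rangle_r.$$

We apply Hölder's inequality to the last integral, or to the first one if $t'>r$. In both cases,

$$\int_\Omega o_r\,\langle m\rangle_{t'}\lesssim\tau^{-2}E(\tau),\qquad\tau:=\max\{r,t'\}.$$

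Inserting (6.1) and integrating over $t$, $r$ and $t'$, we arrive at

$$\int_\Omega\mathcal Pv\,\mathcal Qm\lesssim|\log h_*|^2+\int_{h_*}^4\Big(1+\log\frac\tau{h_*}\Big)^2\frac{E(\tau)}{\tau^2}\,\frac{d\tau}\tau.$$

Let $\gamma:=2/q-s>0$. In both dimensions,

$$\frac{E(\tau)}{\tau^2}\lesssim\frac{E(h_*)}{h_*^2}\Big(\frac\tau{h_*}\Big)^{-\gamma}\Big(1+\log\frac\tau{h_*}\Big),\qquad|\log h_*|^2\lesssim\frac{E(h_*)}{h_*^2}.$$

This proves the assertion. □

The choice $q=2$, $s=1-\varepsilon$ with $\varepsilon\in(0,1)$ shows in particular that

$$\int_\Omega\mathfrak h^2\,\mathcal Pu\,\mathcal Qm\,dx\le C_\varepsilon\,h^2h_*^{-\varepsilon}\|u\|_{H^1(\Omega)}.\tag{6.2}$$

**Theorem 6.2.** *Let the mesh be quasi-uniform and let $s,q$ satisfy (1.2). For $f\in W^{s,q}(\Omega)$, $\psi\in W^{2+s,q}(\Omega)$ and $u\in H^1(\Omega)$,*

$$\|S(f+u)-S_h(f+u)\|\lesssim E(h)\big(\|f\|_{W^{s,q}(\Omega)}+\|\psi\|_{W^{2+s,q}(\Omega)}+\|u\|_{H^1(\Omega)}\big).$$

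*Proof.* Apply Proposition 5.4 to the load $f+u$, with $\Lambda=1$ and $h_*=h$. Use Lemma 6.1 for $f$ and the entries of $D^2\psi$, and (6.2) for $u$. Both $h^2|\log h|$ and $h^{2-\varepsilon}$ are $O(E(h))$ if $\varepsilon<2/q-s$. □

**6.2. Graded meshes.** The next result needs no regularity beyond Assumption 2.1.

**Theorem 6.3.** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $N_\varepsilon$, depending only on $\varepsilon$ and $\Omega$, with the following property. Given $f$, $\psi$ and $N\ge N_\varepsilon$, there is a mesh with at most $N$ cells and $h\le C_\varepsilon N^{-1/d}$ such that*

$$\|S(f+u)-S_h(f+u)\|\le C_\varepsilon N^{-2/d+\varepsilon}\big(\|f\|+\|\psi\|_{H^2(\Omega)}+\|u\|_{H^1(\Omega)}\big)$$

*for all $u\in H^1(\Omega)$. The mesh is obtained by bisection from a fixed initial mesh, using only the local averages $[F]_r$.*

*Proof.* The problem is positively homogeneous in $(f,u,\psi)$. Hence we may assume that $\|F\|=1$ or $F=0$, where $F=|f|+|D^2\psi|$. Fix $H\in(0,1/2]$. Call $t\in(0,H]$ *admissible at $x$* if

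$$t^2[F]_r(x)\le H^2\qquad\text{for all }r\ge t.$$

Let $\mathfrak h_0(x)$ be the supremum of the admissible numbers.

Suppose that $t$ is admissible at $x$ and that $0<t'\le t-|x-x'|$. For $r\ge t'$ put $r':=r+t-t'$. Then $r'\ge t$, $B_r(x')\subset B_{r'}(x)$ and $r'/r\le t/t'$. Thus

$$[F]_r(x')\le(t/t')^{d/2}H^2/t^2\le H^2/t'^2,$$

so $t'$ is admissible at $x'$. It follows that every positive number below $\mathfrak h_0(x)$ is admissible at $x$, and that $\mathfrak h_0$ has Lipschitz constant at most one.

Since $[F]_r\le r^{-d/2}$, we have $\mathfrak h_0\ge H^4$. Moreover, $\mathfrak h_0\ge H(1+F^*)^{-1/2}$, where $F^*:=\sup_r[F]_r$. The weak type inequality for the maximal function of $F^2$ gives $|\{F^*>t\}|\lesssim t^{-2}$. As $d/2<2$,

$$\int_\Omega\mathfrak h_0^{-d}\le H^{-d}\int_\Omega(1+F^*)^{d/2}\lesssim H^{-d}.$$

Let $0<\lambda\le1/800$. Lemma B.1 provides a mesh for $\mathfrak h:=\lambda\mathfrak h_0$ with at most $C(\lambda H)^{-d}$ cells. Its constant $C_{\mathcal T}$, and hence $C_0$, does not depend on $\lambda$. We have $\lambda H^4\le h_*\le h\le H$. By admissibility,

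$$\mathfrak h^2\,\mathcal PF\le H^2|\log h_*|\,\|F\|,$$

while $\int_\Omega\mathcal Qm\lesssim|\log h_*|$ for $m\in\mathcal M$. For $\varepsilon'\in(0,1)$, Proposition 5.4 and (6.2) now bound the error by

$$C_{\lambda,\varepsilon'}\,H^{2-4C_0\lambda^{1/4}-4\varepsilon'}\big(\mathcal N+\|u\|_{H^1(\Omega)}\big).$$

We choose $\lambda$ and $\varepsilon'$ small in terms of $\varepsilon$, and then determine $H$ from $C(\lambda H)^{-d}=N$. □

**6.3. The control problem.** We consider a local solution $\bar u$ of (P) with the following property.

**Assumption 6.4 (Quadratic growth).** *There are $\delta_0,\varepsilon_0>0$ such that*

$$j(u)\ge j(\bar u)+\delta_0\|u-\bar u\|^2\qquad\text{for all }u\in\mathcal B:=\{u\in L^2(\Omega):\|u-\bar u\|\le\varepsilon_0\}.$$

Minimizers of $j_h$ over $\mathcal B$ exist because the embedding $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ is compact.

**Theorem 6.5.** *Let Assumption 6.4 hold and let $\bar u_h$ minimize $j_h$ over $\mathcal B$. If $h$ is sufficiently small, then $\bar u_h$ is a local solution of* (P$_h$), *and the following hold.*

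- *(i) If $f\in W^{s,q}(\Omega)$, $\psi\in W^{2+s,q}(\Omega)$ and the mesh is quasi-uniform, then $\|\bar u-\bar u_h\|\le C\,E(h)^{1/2}$.*
- *(ii) On the meshes of Theorem 6.3, $\|\bar u-\bar u_h\|\le C_\varepsilon N^{-1/d+\varepsilon}$.*

*The constants and the threshold for $h$ depend on the data only through $\delta_0$, $\varepsilon_0$ and bounds for $\|\bar u\|$, $\|y_d\|$ and the respective norms of $f$ and $\psi$.*

*Proof.* As in Meyer and Thoma [2013], quadratic growth and $j_h(\bar u_h)\le j_h(\bar u)$ imply

$$\delta_0\|\bar u-\bar u_h\|^2\le|j(\bar u_h)-j_h(\bar u_h)|+|j(\bar u)-j_h(\bar u)|.\tag{6.3}$$

For $u\in\mathcal B$ we have $|j(u)-j_h(u)|\le C\|S(f+u)-S_h(f+u)\|$. By (3.2), the right-hand side of (6.3) is $O(h)$. For small $h$, therefore, $\bar u_h$ is an interior point of $\mathcal B$ and a local solution.

On $\mathcal B$, the tracking terms of $j$ and $j_h$ are uniformly Lipschitz continuous with respect to the $H^{-1}$-norm. Local optimality thus gives

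$$|(\bar u,v)|+|(\bar u_h,v)|\le C\|v\|_{H^{-1}(\Omega)}\qquad\forall\,v\in L^2(\Omega).$$

Hence $\bar u$ and $\bar u_h$ are uniformly bounded in $H_0^1(\Omega)$. Inserting Theorem 6.2 or Theorem 6.3 into (6.3) finishes the proof. □

**Remark 6.6.** *For $f=0$ and $\psi\in W^{2,\infty}(\Omega)$, one may take $s=0$ and $q$ arbitrarily large. Under quadratic growth, the order $1-\varepsilon$ of Meyer and Thoma [2013] thus holds in three dimensions as well, for all convex polygons and polyhedra and all quasi-uniform meshes.*

## 7 Lower bounds

In this section $\psi=0$ and $y_d=-1$. By the least supersolution property, $S$ is pointwise convex. Since also $S\ge0>y_d$, the functional $j$ is strongly convex, cf. Mignot [1976]. Hence (P) has a unique solution $\bar u(f)$. It satisfies Assumption 6.4 with $\delta_0=\nu/2$ and every $\varepsilon_0$.

A *method with $N$ linear measurements* is a map

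$$\mathfrak A(f)=\phi(L_1f,\dots,L_Nf),$$

where the $L_i$ are linear functionals on $W^{s,q}(\Omega)$ and $\phi:\mathbb R^N\to L^2(\Omega)$ is arbitrary. The measurements are *sequential* if $L_i$ may depend on $L_1f,\dots,L_{i-1}f$. They are *prescribed* if they do not depend on $f$. Let $\mathcal F$ be the closed unit ball of $W^{s,q}(\Omega)$.

**Theorem 7.1.** *Let $s,q$ satisfy (1.2). There is $c=c(\Omega,s,q,\nu)>0$ such that the following hold for all $N\ge1$.*

- *(i) Every method with $N$ sequential linear measurements satisfies*
$$\sup_{f\in\mathcal F}\|S(f)-\mathfrak A(f)\|\ge c\,E(N^{-1/d}).$$
- *(ii) Every method with $N$ prescribed linear measurements satisfies*
$$\sup_{f\in\mathcal F}\|\bar u(f)-\mathfrak A(f)\|\ge c\,E(N^{-1/d})^{1/2}.$$

The proof uses about $1/\kappa(h)$ spikes of width $h$. Their volume is negligible, but their total capacity is of order one, so they lift the whole solution. In the construction, $h$ is a small parameter that is not tied to a mesh.

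Fix a closed cube $D\subset\Omega$ and let $\mathbb X:=D\cap h\mathbb Z^d$. Choose $\beta\in C_c^\infty(B_{1/2}(0))$ with $0\le\beta\le1$ and $\beta=1$ on $B_{1/4}(0)$. For $\delta>0$ and $\boldsymbol a\in\mathbb R^{\mathbb X}$, put

$$w_{\boldsymbol a}:=\delta\sum_{x\in\mathbb X}a_x\,\beta\Big(\frac{\cdot-x}h\Big),\qquad f_{\boldsymbol a}:=-\Delta w_{\boldsymbol a}.$$

We write $|\cdot|_q$ for the $\ell^q$-norm. Interpolation between $L^q$ and $W^{1,q}$ gives

$$\|f_{\boldsymbol a}\|_{W^{s,q}(\Omega)}\lesssim\delta\,h^{-2-s+d/q}\,|\boldsymbol a|_q.\tag{7.1}$$

The next two lemmas show that a spike pattern can be hidden from the measurements by a correction that hardly affects the solution.

**Lemma 7.2.** *For all $g\in L^2(\Omega)$ and $\boldsymbol r\in\mathbb R^{\mathbb X}$,*

$$\|S(g+f_{\boldsymbol r})-S(g)\|\lesssim\delta\,\kappa(h)^{1/2}\,|\boldsymbol r|_2.$$

*Proof.* For $t>0$, the function $W:=\delta\big(t+t^{-1}\sum_xr_x^2U_{x,h}\big)$ is superharmonic and satisfies $W\ge|w_{\boldsymbol r}|$. Thus $S(g)+w_{\boldsymbol r}+W$ is a supersolution for the load $g+f_{\boldsymbol r}$. By Lemma 2.2 and the same argument with the loads interchanged, $|S(g+f_{\boldsymbol r})-S(g)|\le2W$. Now use (2.1) and optimize over $t$. □

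**Lemma 7.3.** *Consider a set of $M$ points of $h\mathbb Z^d$ and a family of at least $ch^{-d}$ distinct translates of it contained in $\mathbb X$. Given linear functionals $L_1,\dots,L_N$, there are a translate $\mathbb S$ in this family and vectors $\boldsymbol b,\boldsymbol r\in\mathbb R^{\mathbb X}$ such that*

- *(i) $b_x=\pm1$ on $\mathbb S$, $b_x=0$ elsewhere, and at least $M/2$ entries equal $-1$,*
- *(ii) $L_if_{\boldsymbol b-\boldsymbol r}=0$ for $i=1,\dots,N$,*
- *(iii) $|\boldsymbol r|_2^2+|\boldsymbol r|_q^q\lesssim Nh^dM$.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^{\mathbb X}$ whose kernel is $\{\boldsymbol a:L_if_{\boldsymbol a}=0\ \forall i\}$. Its trace is at most $N$. Every point belongs to at most $M$ translates, so one translate satisfies $\sum_{x\in\mathbb S}P_{xx}\lesssim Nh^dM$.

Choose independent random signs $b_x$ on $\mathbb S$ and put $\boldsymbol r:=P\boldsymbol b$. Then (ii) holds. The variances $v_x:=\sum_{x'\in\mathbb S}P_{xx'}^2$ of $r_x$ are at most one, and $\sum_xv_x=\sum_{x\in\mathbb S}P_{xx}$. By Khintchine's inequality, $\mathbb E|r_x|^q\lesssim v_x^{q/2}\le v_x$. Hence some choice of signs satisfies (iii). Reversing all signs if necessary gives (i). □

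*Proof of Theorem 7.1.* Set $h:=(\vartheta/N)^{1/d}$ and $\delta:=c_1E(h)$, and define $R$ by

$$R^{4-d}\kappa(R)=A\delta.\tag{7.2}$$

The constants are fixed in the following order: $c_1$ small, then $A$ large, then $\vartheta\in(0,1)$ small. The last choice makes $h$ as small as needed, uniformly in $N$. Implicit constants are independent of $c_1$, $A$ and $\vartheta$. By (1.2), $R\to0$ and $R/h\to\infty$ as $h\to0$, and $|\log R|\approx|\log h|$.

*Step (1): The spikes.* In the central third of $D$, choose $n_1\approx1/\kappa(R)$ grid points $a_k$ with mutual distances $\gtrsim n_1^{-1/d}$. For small $h$, the balls $B_{3R}(a_k)$ are disjoint. In each $B_{R/2}(a_k)$, choose $n_2$ grid points with mutual distances $\gtrsim Rn_2^{-1/d}$. Here $n_2=1$ if $d=2$, and $n_2\approx R/h$ if $d=3$. Altogether, there are $M=n_1n_2\approx1/\kappa(h)$ such points.

Apply Lemma 7.3 to those translates for which all balls $B_{3R}(a_k)$ remain in $D$, and keep the name $a_k$ for the translated centers. For sequential measurements, use the functionals selected for the input $f=0$. By (7.1) and Lemma 7.3, $\|f_{\boldsymbol b-\boldsymbol r}\|_{W^{s,q}(\Omega)}\le1/2$ if $c_1$ is small. By Lemma 7.2,

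$$\|S(g+f_{\boldsymbol b-\boldsymbol r})-S(g+f_{\boldsymbol b})\|\lesssim\vartheta^{1/2}\delta\qquad\forall\,g\in L^2(\Omega).\tag{7.3}$$

*Step (2): A capacity inequality.* Let $\sigma$ be the uniform probability density on the union of the balls $B_{h/4}(x)$ with $b_x=-1$. Its restriction $\sigma_k$ to $B_R(a_k)$ has mass at most $2/n_1$. Define

$$\sigma':=n_1^{-1}R^{-d}\sum_k1_{B_{3R}(a_k)\setminus B_{2R}(a_k)},$$

and let $p_1,p_2\in H_0^1(\Omega)$ solve $-\Delta p_1=1$ and $-\Delta p_2=\sigma'$. Treating the nearest annulus separately and using the separation of the others, we find

$$0\le p_2\lesssim n_1^{-1}\big(\kappa(R)^{-1}+n_1\big)\lesssim1.$$

Likewise, on $B_{3R}(a_k)$, the function $|G_R*\sigma_k|$ is bounded by $CM^{-1}\log(R/h)$ if $d=2$, and by $CM^{-1}(1/h+n_2/R)$ if $d=3$. Both bounds are $O(1)$.

Let $\chi_k$ be a smooth cutoff function at scale $R$ that equals one on $B_{2R}(a_k)$ and is supported in $B_{3R}(a_k)$. Put $V:=\sum_k\chi_k\,(G_R*\sigma_k)$. On the annuli,

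$$|G_R*\sigma_k|+R\,|\nabla G_R*\sigma_k|\lesssim R^{2-d}/n_1.$$

Together with Young's convolution inequality and (7.2), this gives

$$|V|\lesssim1_D,\qquad\|V\|^2\lesssim R^{4-d}/n_1\approx A\delta,\qquad|\sigma+\Delta V|\lesssim\sigma'.$$

Now let $v\in L^2(\Omega)$ and $y=S(v+f_{\boldsymbol b})$, with multiplier $\xi$. The function $Y:=y-w_{\boldsymbol b}$ solves $-\Delta Y=v+\xi$. It is at least $\delta$ on the support of $\sigma$, and it equals $y\ge0$ on the support of $\sigma'$. Therefore

$$\delta\le(\sigma,Y)=(V,v+\xi)+(\sigma+\Delta V,y)\lesssim(A\delta)^{1/2}\|v\|+\int_D\xi\,dx+(\sigma',y).\tag{7.4}$$

*Step (3): Proof of (i).* Take $v=0$. By (2.2), $\xi$ is supported in $D$, and

$$(\sigma',y)=(\sigma',Y)=(p_2,\xi)\lesssim\int_D\xi\,dx.$$

Thus (7.4) gives $\int_D\xi\gtrsim\delta$. Since $p_1\gtrsim1$ on $D$ and $Mh^d\to0$,

$$\int_\Omega y\,dx=(p_1,\xi)+\int_\Omega w_{\boldsymbol b}\,dx\ge c\delta-C\delta Mh^d\gtrsim\delta.$$

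By (7.3), $\|S(f_{\boldsymbol b-\boldsymbol r})\|\gtrsim\delta$ for small $\vartheta$. The method returns the same output for $f_{\boldsymbol b-\boldsymbol r}$ and for $0$, while $S(0)=0$. One of the two errors is therefore at least $c\delta$. Once the constants are fixed, $\delta$ is comparable to $E(N^{-1/d})$.

*Step (4): Proof of (ii).* Choose $c_2>0$ such that $c_2p_2\le p_1/2$ on $D$. By the maximum principle, this inequality holds in all of $\Omega$. Put

$$p:=c_3(p_1-c_2p_2),\qquad0<c_3\le1.$$

Since $\|\nabla p_2\|^2=(\sigma',p_2)\lesssim1$, the function $p/c_3$ is bounded in $H_0^1(\Omega)\cap L^\infty(\Omega)$. Its extension by zero thus satisfies $\|p(\cdot+x)-p\|_{L^q}^q\lesssim c_3^q|x|^2$. As $sq<2$, we can fix $c_3$ so that $\|p/\nu\|_{W^{s,q}(\Omega)}\le1/2$. Then

$$p\gtrsim1_D,\qquad\mu_0:=1+\Delta p=1-c_3+c_2c_3\sigma'\gtrsim\sigma'.$$

For the load $p/\nu+f_{\boldsymbol a}$, write the control as $u=v-p/\nu$ and denote the objective by $j_{\boldsymbol a}(v)$. The state is $y=S(v+f_{\boldsymbol a})$, with multiplier $\xi$. Testing $-\Delta y=v+f_{\boldsymbol a}+\xi$ with $p$ gives

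$$(1,y)-(p,v)=(\mu_0,y)+(p,\xi)+(p,f_{\boldsymbol a}).$$

Hence $j_{\boldsymbol a}$ differs only by a constant from

$$\mathcal J_{\boldsymbol a}(v):=\frac12\|y\|^2+(\mu_0,y)+(p,\xi)+\frac\nu2\|v\|^2.$$

Expansions of this type are familiar from second-order conditions, see Christof and Wachsmuth [2019, Lemma 3.1]. All four terms are nonnegative. For $\boldsymbol a=0$ they vanish at $v=0$, so $\bar u(p/\nu)=-p/\nu$. For $\boldsymbol a=\boldsymbol b$, inequality (7.4) implies

$$\delta\le C_1\big((A\delta)^{1/2}\|v\|+\mathcal J_{\boldsymbol b}(v)\big)\qquad\forall\,v\in L^2(\Omega).\tag{7.5}$$

Next we exhibit a cheap control. Let $\chi$ be the sum of nonnegative cutoff functions at scale $R$ that equal one on $B_R(a_k)$ and are supported in $B_{2R}(a_k)$. For $v^*:=-\delta\Delta\chi$, the state is $\delta\chi+w_{\boldsymbol b}\ge0$ and the multiplier is zero. This state vanishes on the support of $\sigma'$. Hence

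$$\mathcal J_{\boldsymbol b}(v^*)\lesssim\delta\,n_1R^d+\delta^2n_1R^{d-4}\lesssim\delta\,(n_1R^d+1/A).$$

Let $\bar v$ minimize $j_{\boldsymbol b-\boldsymbol r}$. Both $\bar v$ and $v^*$ are bounded in $L^2(\Omega)$. By (7.3), $|j_{\boldsymbol b-\boldsymbol r}-j_{\boldsymbol b}|\lesssim\vartheta^{1/2}\delta$ at these two points. It follows that

$$\mathcal J_{\boldsymbol b}(\bar v)\lesssim\delta\,\big(n_1R^d+1/A+\vartheta^{1/2}\big).$$

Since $n_1R^d\to0$ as $h\to0$, we can choose $A$ and then $\vartheta$ so that $\mathcal J_{\boldsymbol b}(\bar v)\le\delta/(2C_1)$. Now (7.5) yields

$$\|\bar u(p/\nu+f_{\boldsymbol b-\boldsymbol r})-\bar u(p/\nu)\|=\|\bar v\|\ge\frac1{2C_1}\Big(\frac\delta A\Big)^{1/2}.$$

Both loads lie in $\mathcal F$ and produce the same measurements. This proves (ii). □

On a quasi-uniform mesh, $S_h$ and (P$_h$) depend on $f$ only through the $O(h^{-d})$ numbers $(f,\varphi_i)$. For $f\in\mathcal F$, all global solutions of (P) and (P$_h$) lie in a fixed ball of $L^2(\Omega)$. Theorems 6.2, 6.5 and 7.1 therefore give the exact orders.

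**Corollary 7.4.** *Let $\psi=0$ and $y_d=-1$, and let $s,q$ satisfy (1.2). On every sufficiently fine quasi-uniform mesh,*

$$\sup_{f\in\mathcal F}\|S(f)-S_h(f)\|\approx E(h),\qquad\sup_{f\in\mathcal F}\ \sup_{\bar u_h}\|\bar u(f)-\bar u_h\|\approx E(h)^{1/2},$$

*where $\bar u_h$ ranges over the global solutions of* (P$_h$).

**Remark 7.5.** *Theorem 6.3 does not conflict with Theorem 7.1, because the averages $[F]_r$ depend nonlinearly on $f$. In that theorem, $N$ counts the cells and not the work spent on these averages. We do not know whether its loss $N^\varepsilon$ can be removed, or whether Theorem 7.1(ii) extends to sequential measurements in the whole range (1.2).*

## A A weighted inequality

**Lemma A.1.** *Every $v\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfies $\|\varrho^{-2}v\|\lesssim\|D^2v\|$.*

*Proof.* Given $x\in\Omega$, let $x_0$ be a nearest point of $\Sigma$. Put $r:=2|x-x_0|$ and $D:=\Omega_r(x_0)$. Let $\ell$ be the affine Taylor polynomial of $v$ averaged over a ball of radius $cr$ in $D$. By Brenner and Scott [1994, Chapter 4],

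$$|(v-\ell)(x')|\lesssim\int_D|x'-x''|^{2-d}\,|D^2v(x'')|\,dx''\qquad\text{for }x'\in\bar D.\tag{A.1}$$

The set $\bar D$ contains $(d-1)$-dimensional balls of radius $cr$ in two nonparallel facets of $\Omega$. On these balls $v=0$, and the means of $|\ell|$ over them control $\|\ell\|_{L^\infty(D)}$. Averaging (A.1) over them thus gives

$$\|\ell\|_{L^\infty(D)}\lesssim r^{2-d}\|D^2v\|_{L^1(D)}.$$

Combining this with (A.1) at $x'=x$, we get $|v(x)|\lesssim r^2\sup_t\langle D^2v\rangle_t(x)$. The Hardy–Littlewood maximal theorem completes the proof. □

## B Meshes with a prescribed size function

We use the following facts on conforming bisection from Stevenson [2008, Theorems 5.1 and 5.2, Appendix A]. There is a labeled initial mesh of $\Omega$ all of whose refinements are uniformly shape regular. If a cell $T$ is bisected and conformity is restored, then every newly created cell $T'$ satisfies

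$$h_T\lesssim h_{T'},\qquad\operatorname{dist}(T,T')\lesssim h_{T'}.\tag{B.1}$$

**Lemma B.1.** *Let $\mathfrak h:\bar\Omega\to(0,1/30]$ have Lipschitz constant at most $1/800$. Then some refinement of the initial mesh satisfies Assumption 3.1, with $C_{\mathcal T}$ independent of $\mathfrak h$, and has at most $C\int_\Omega\mathfrak h^{-d}\,dx$ cells.*

*Proof.* As long as some cell $T$ has $h_T>\min_{\bar T}\mathfrak h$, bisect it and restore conformity. On a cell $T'$ created in this step, (B.1) gives

$$\mathfrak h\le\min_{\bar T}\mathfrak h+h_T+\operatorname{dist}(T,T')+h_{T'}\lesssim h_{T'}.$$

The same bound holds on the initial cells, since $\mathfrak h\le1$. At every stage, therefore, each cell satisfies $\int_{T'}\mathfrak h^{-d}\gtrsim1$. This bounds the number of cells and shows that the procedure stops. At that point, $h_T\le\mathfrak h$ on every cell. □
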